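# Selecting the Number of Exponential Power Clusters under General Dependence: The Minimal Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Liang (2007) showed that, under sparse dependence, the Bayesian Information Criterion (BIC) does not underestimate the order of an exponential power mixture and that the fitted parameters are consistent. Their theorem gives no rate and leaves overestimation open. We study both questions for a compact parameter set and a fixed bound on the order. The dependence is restricted only by an effective sample size $N\to\infty$: no sample mean is more variable than it would be for $N$ independent observations. At the true order, all parameters are estimated with error $O_p(N^{-1/2})$. Suppose further that no true component is Gaussian, that the smallest shape $\beta_*$ belongs to a single component, and that the model allows two spare components and wide enough scatters. Then, in dimension $p$, a vanishing penalty $a_n$ per component on the average log-likelihood selects the true order under every such dependence if and only if
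$$Na_n\gg \frac{(\log N)^{p/2}}{(\log\log N)^{1/2}}+1\{\beta_*+p/2<2\}\log N .$$
Under these conditions BIC is consistent for all pairwise independent samples exactly when $p\le2$ and $\beta_*\ge 2-p/2$. An example shows that the exclusion of Gaussian components cannot be dropped.

**Key words:** Exponential power mixtures, general dependence, pairwise independence, order selection, minimal penalty, strong identifiability.

**Short title:** Minimal penalty under dependence

## 1 Introduction

In model based clustering, a finite mixture is often fitted to dependent data as though the observations were independent. Zhang and Liang (2007) observed that this can create artificial clusters, and proposed mixtures of exponential power distributions (EPDs) as a remedy. Their main asymptotic result, Theorem 2 of that paper, assumes that the average pairwise correlation of the log-densities tends to zero. It concludes that BIC selects at least the true number of components and that the fitted parameters are consistent. Two questions remain:

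1. How fast do the estimators converge?
2. How large must the penalty be to exclude artificial clusters?

The second question has been studied extensively for independent data. Leroux (1992) ruled out underestimation, and Keribin (2000) proved consistency of BIC for smooth kernels. Gassiat and van Handel (2013) found the minimal penalty for strong consistency in location mixtures. Nguyen and Nguyen (2025) treated Lipschitz kernels with penalties larger than $n^{-1}\log n$.

Existing results for dependent data use more structure or much larger penalties. Gassiat (2002) treated hidden Markov models, and Mendes (2026) treated least squares with martingale difference errors. The general criteria of Nguyen (2024) and Westerhout et al. (2024) use penalties larger than $n^{-1/2}$. Chérief-Abdellatif and Alquier (2022) obtained rates under covariance conditions, but for a kernel minimum distance estimator. We know of no earlier determination of the minimal likelihood penalty when only second moments of the dependence are restricted.

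This paper has two goals. The first is to obtain the rate $N^{-1/2}$ and exact order recovery for every EPD mixture, including those with cusps or Gaussian components. Here $N$ is the effective sample size. The second, and main, goal is to find the exact order of the minimal penalty for a generic true mixture in a sufficiently wide model. One consequence is that the inequality in Zhang and Liang's theorem cannot be turned into an equality. For $p\ge3$, BIC can overestimate with probability tending to one even when the observations are pairwise independent.

Sections 2 and 3 introduce the model and the estimators. Section 4 states the results and Section 5 concludes. The theorems are proved in Appendix I, and the Gaussian example is given in Appendix II.

## 2 Mixtures of exponential power distributions

For $\theta=(\mu,\Sigma,\beta)$, the EPD density on $\mathbb R^p$ is
$$g_\theta=c(\Sigma,\beta)\exp(-E_\theta),\qquad E_\theta(x)=\{(x-\mu)^T\Sigma^{-1}(x-\mu)\}^{\beta/2}.$$
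The shape $\beta=2$ gives the Gaussian family. For fixed positive constants, the parameter ranges over
$$\Theta=\{|\mu|\le b_1,\ \delta_1I\le\Sigma\le b_3I,\ \delta_2\le\beta\le b_2\}.$$
Zhang and Liang do not list an upper bound on $\Sigma$, but their envelope condition (C2) requires one.

Let $\mathcal G_m$ be the set of probability measures $G=\sum_iw_i\delta_{\vartheta_i}$ on $\Theta$ with at most $m$ atoms, and put $f_G=\sum_iw_ig_{\vartheta_i}$. The true mixing measure is $G_0=\sum_{k\le m_0}\pi_k\delta_{\theta_k}$, where $\pi_k>0$ and the $\theta_k=(\mu_k,\Sigma_k,\beta_k)$ are distinct interior points of $\Theta$. Write $f_0=f_{G_0}$ and $g_k=g_{\theta_k}=c_k\exp(-E_k)$, and let $P$ be the law with density $f_0$. Set
$$\beta_*=\min_k\beta_k,\qquad s_k=\beta_k+p/2,\qquad s_*=\beta_*+p/2 .$$

## 3 Estimation

Let $P_n$ be the empirical measure of $X_1,\dots,X_n$, and fix $M\ge m_0$. Put
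$$\ell(G)=P_n\log(f_G/f_0),\qquad \ell_m=\max_{G\in\mathcal G_m}\ell(G),$$
and let $\hat G_m$ attain the maximum. Given a penalty $a_n>0$, let $\hat m$ be the smallest maximiser of $\ell_m-ma_n$ over $1\le m\le M$. Neither estimator depends on the centring by $f_0$. BIC corresponds to $a_n=\{p(p+3)/2+2\}(\log n)/(2n)$.

## 4 Theoretical properties

### 4.1 Identifiability

EPD mixtures are identifiable (Holzmann, Munk and Gneiting, 2006; Zhang and Liang, 2007). We need a quantitative version. Following Manole and Ho (2022), assign each atom of $G$ to a nearest $\theta_k$, and let $I_k$ index the atoms assigned to $\theta_k$. Define
$$D(G)=\sum_k\Big\{\Big|\sum_{I_k}w_i-\pi_k\Big|+\Big|\sum_{I_k}w_i(\vartheta_i-\theta_k)\Big|+\sum_{I_k}w_i|\vartheta_i-\theta_k|^2\Big\}.$$
If $G\in\mathcal G_{m_0}$ and $D(G)$ is small, each $I_k$ has one element and $D(G)$ is comparable to the Euclidean parameter error.

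**Theorem 1** *There is a constant $C$ such that $D(G)\le C\|f_G-f_0\|_2$ for all $G\in\mathcal G_{m_0}$. If no $\beta_k$ equals $2$, such a bound holds on $\mathcal G_M$.*

Ho and Nguyen (2015) gave a bound of the first kind for generalised Gaussian kernels. Theorem 1 also covers overfitted mixtures and arbitrarily sharp cusps.

### 4.2 Asymptotics

The joint law of the sample may change with $n$. Let $N=N_n\le n$ tend to infinity. We use the following conditions.

**(A1)** Each $X_i$ has law $P$, and $\operatorname{var}(P_nq)\le\operatorname{var}_P(q)/N$ for all $q\in L^2(P)$.

**(A2)** No $\beta_k$ equals $2$, and only one $\beta_k$ equals $\beta_*$.

**(A3)** $M\ge m_0+2$, and $2^{2/\beta_k}\Sigma_k<b_3I$ for all $k$.

Condition (A1) is a uniform, quantitative strengthening of Zhang and Liang's sparse correlation condition (C1), and it covers both of their examples. For independent clumps of size at most $n_2$ it holds with $N=n/n_2$. If the maximal correlation at lag $j$ is $O(j^{-\alpha})$, $0<\alpha<1$, it holds with $N\asymp n^\alpha$. Pairwise independent samples satisfy it with $N=n$.

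Condition (A2) holds for an open set of true parameters of full measure. Condition (A3) holds once $M$ and $b_3$ are large enough. Our first result needs neither.

**Theorem 2** *Assume (A1) and $a_n\to0$. Then*
$$\Pr(\hat m<m_0)\to0,\qquad \ell_{m_0}=O_p(N^{-1}),\qquad \ell_M=O_p(N^{-1/2}).$$
*After relabelling, the weights, centres, scatters and shapes of $\hat G_{m_0}$ have errors $O_p(N^{-1/2})$. In particular, $\Pr(\hat m=m_0)\to1$ if $N^{1/2}a_n\to\infty$.*

For the main result, define
$$\Lambda=\Lambda(N)=\frac{(\log N)^{p/2}}{(\log\log N)^{1/2}}+1\{s_*<2\}\log N .$$

**Theorem 3** *Let $a_n\to0$.*

*(i) Under (A1) and (A2), $\ell_M=O_p(\Lambda/N)$, and $D(\hat G_m)=O_p\{(\Lambda/N)^{1/2}\}$ for $m_0\le m\le M$. Hence, if $Na_n/\Lambda\to\infty$, then $\Pr(\hat m=m_0)\to1$ and the parameters of $\hat G_{\hat m}$ have errors $O_p(N^{-1/2})$.*

*(ii) Assume (A3). If $\liminf Na_n/\Lambda<\infty$, there are joint laws satisfying (A1) with $\limsup\Pr(\hat m>m_0)>0$. If $Na_n/\Lambda\to0$, there are such laws with $\Pr(\hat m>m_0)\to1$. When $N=n$, these laws can be taken pairwise independent.*

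Substituting $a_n\asymp n^{-1}\log n$ gives the following.

**Corollary 1** *Assume (A2) and (A3). BIC is consistent for all laws satisfying (A1) if and only if $N\log n/(n\Lambda)\to\infty$. It is consistent for all pairwise independent samples from $P$ if and only if either $p=1$ and $\beta_*\ge3/2$, or $p=2$ and $\beta_*\ge1$.*

At a Gaussian truth, a free shape parameter can cost a power of $n$.

**Proposition 1** *Let $p=1$, let $f_0$ be standard normal, and let $M\ge16$. There are pairwise independent samples from $P$ for which $\liminf\Pr(\hat m>1)\ge1/2$ whenever $a_n=o(n^{-22/23})$.*

**Remark 4.1** The two terms of $\Lambda$ count the places where dependence can imitate a cluster. The first counts the regions of the tail that a wide extra component can single out. The second counts the scales at which a cusp can be split.

**Remark 4.2** A lower bound on $N$ is enough to choose the penalty, since (A1) remains true when $N$ is decreased.

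## 5 Conclusion

Under (A1), the consistency theorem of Zhang and Liang can be strengthened to exact order recovery and the rate $N^{-1/2}$, provided that the penalty reflects the effective sample size. Under (A2) and (A3), the threshold for the penalty is exactly $\Lambda/N$. When (A2) fails we have not determined the threshold. Under (A3) it then lies between $\Lambda/N$ and $N^{-1/2}$, and Proposition 1 shows that it can exceed the former by a power of $N$.

## Appendix I: Proofs of the main theorems

Write $F=f_G-f_0$, $D=D(G)$ and $h=\|\sqrt{f_G}-\sqrt{f_0}\|_2$. The densities are uniformly bounded, so $\|F\|_2\lesssim h$. Implicit constants and $c,C>0$ depend only on $\Theta$, $M$ and $G_0$. We put $\gamma=(\Sigma,\beta)$.

### Identifiability

**Lemma A.1** *For finitely many distinct parameters $\vartheta_j$, let*
$$H_j=\Big(a_jg_\theta+b_j\cdot\nabla_\theta g_\theta+\sum_r\partial^2_{v_{jr}}g_\theta\Big)\Big|_{\theta=\vartheta_j},$$
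*where the finite sum of directional derivatives is absent if $\vartheta_j$ has shape $2$. If $\sum a_j=0$ and $\sum H_j=0$ off the centres, then all $a_j$, $b_j$ and $v_{jr}$ vanish.*

**Proof of Lemma A.1:** In this proof $\beta_j$ denotes the shape of $\vartheta_j$. We first show that each $H_j$ vanishes.

The functions $y^a(\log y)^l\exp(-zy^\beta)$, with $a$ real, $l\ge0$ an integer, $z\in\mathbb C\setminus\{0\}$ and $\beta>0$, are linearly independent on $y>0$. Indeed, a finite relation continues analytically to a ray on which the real parts of the distinct exponents $zy^\beta$ are distinct. On that ray the terms have different orders of growth.

Fix a centre $\mu$ and a direction $\omega$. For each $\vartheta_j$ centred at $\mu$, the function $H_j(\mu+y\omega)$ is a combination of such functions with one pair $(z_j,\beta_j)$, where $z_j>0$. These pairs are distinct for almost every $\omega$. The sum of these $H_j$ extends analytically across $\mu$, because the other terms do. Its continuation from $y$ to $e^{i\pi}y$ therefore equals its restriction to the opposite ray. The continuation replaces $z_j$ by $z_je^{i\pi\beta_j}$, which is positive only if $\beta_j$ is an even integer. Hence $H_j=0$ for all other shapes.

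The remaining exponents $E_{\vartheta_j}$ are distinct polynomials with minimum zero, so their differences are nonconstant along almost every ray $x=y\omega$. On such a ray, $H_j/g_{\vartheta_j}$ is a polynomial in the logarithm of a quadratic, with rational coefficients. It is either zero or eventually at least $y^{-C}$ in modulus. Comparing rates of decay gives $H_j=0$.

Now fix $j$, drop it from the notation, and take $\mu=0$, $\Sigma=I$ by an affine change. The ratio $H/g$ is a sum of homogeneous functions times powers of $\log|x|$. Its part of degree $2\beta$ is the sum of the squared derivatives of $E$ along the $\gamma$-components of the $v_r$. The derivative of $E$ along $(\dot\Sigma,\dot\beta)$ is
$$|x|^\beta\{\dot\beta\log|x|-\beta x^T\dot\Sigma x/(2|x|^2)\},$$
which vanishes identically only for the zero direction. So every $v_r$ is a location direction.

Put $A=\sum v_rv_r^T$. For $\beta\ne2$, the part of degree $\beta-2$ gives
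$$\operatorname{tr}A+(\beta-2)x^TAx/|x|^2=0 .$$
Thus $A=\lambda I$ with $\lambda(p+\beta-2)=0$, and $A=0$ unless $p=\beta=1$. The part of degree $\beta$ and the odd part now give $b=0$. What remains is $a=0$, or $a=-A\le0$ when $p=\beta=1$. The condition $\sum a_j=0$ completes the proof. ∎

**Proof of Theorem 1:** We use the compactness argument of Chen (1995) and Ho and Nguyen (2015). Suppose that $\|F\|_2/D\to0$ along a sequence. We may assume that the weights and atoms converge and that the sets $I_k$ are fixed. Define $D'$ like $D$, keeping in $I_k$ only the atoms that tend to $\theta_k$, and adding the total weight of all other atoms. Then $D\lesssim D'$.

By Taylor's formula, along a subsequence $F/D'$ converges off the centres to a sum $\sum H_j$ of the form in Lemma A.1. Its coefficients are not all zero, $\sum a_j=0$, and derivatives occur only at the $\theta_k$. By Fatou's lemma this sum vanishes, which is a contradiction if no $\beta_k$ equals $2$.

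On $\mathcal G_{m_0}$ the limit has no second derivatives, so the contradiction holds for all shapes. This is clear if $D'$ stays away from zero. If $D'\to0$, each $I_k$ has one atom, and the quadratic terms are negligible relative to the linear ones. ∎

### Local bounds

We use the standard majorant $\psi_G=2\log\{(f_G+f_0)/(2f_0)\}$ (van de Geer, 2000). It satisfies $\psi_G\ge\log(f_G/f_0)$ and $P\psi_G\le-h^2/8$. Therefore
$$\ell(G)\le(P_n-P)\psi_G-h^2/8.\tag{A.1}$$

Let $U$ be the open unit ball, $\delta=\min(\delta_2,1)/2$ and $\sigma=(p+\delta)/2$. As $p/2<\sigma<p$, the Sobolev space $H^\sigma(U)$ is an algebra of bounded continuous functions. Smooth compositions preserve its bounded sets, and its norm is dominated by the $C^p$ norm.

A *cell* is a diffeomorphism $\chi$ from $2U$ onto a bounded subset of $\mathbb R^p$, with Jacobian comparable to a constant $|\chi|$. Put
$$\|q\|_\chi=|\chi|^{1/2}\,\|(q\sqrt{f_0})\circ\chi\|_{H^\sigma(U)} .$$
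The next lemma localises the Hilbert space variance calculation used by Chérief-Abdellatif and Alquier (2022).

**Lemma A.2** *Under (A1), for each Borel set $A\subset\chi(U)$ there is a random variable $Z$ with $\mathbb EZ^2\lesssim1/N$ such that $|(P_n-P)(q1_A)|\le Z\|q\|_\chi$ for all continuous $q$.*

**Proof of Lemma A.2:** Let $(e_j)$ be an orthonormal basis of $H^\sigma(U)$. The Sobolev embedding gives $\sum e_j^2\lesssim1$. Take
$$Z^2=|\chi|^{-1}\sum_j\{(P_n-P)(1_Af_0^{-1/2}\,e_j\circ\chi^{-1})\}^2,$$
and apply the Cauchy–Schwarz inequality and (A1). ∎

Whenever cells $\chi_\nu$ cover a region, we partition the region into fixed sets $A_\nu\subset\chi_\nu(U)$ and write $Z_\nu$ and $\|\cdot\|_\nu$.

Choose $r_0$ so that distinct true centres are more than $4r_0$ apart. For each true centre $\mu$, take finitely many balls $B(z,|z-\mu|/8)$, centred in the annulus $r_0/2\le|z-\mu|\le r_0$, whose concentric halves cover that annulus. These balls and their dilates about $\mu$ by $2^{-j}$, $j\ge1$, are said to be *attached* to $\mu$. Cover the set at distance at least $r_0$ from all true centres by balls of radius $r_0/8$, centred in that set and with bounded overlap. A ball $B(z,r)$ is a cell through $\chi(y)=z+ry$.

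Suppose that $q$ is continuous on $2U$, that $|q|\le K$, and that for some $y_0$
$$|\partial^\alpha q(y)|\le K(1+|y-y_0|^{\delta-|\alpha|}),\qquad 1\le|\alpha|\le p.\tag{A.2}$$
Then $\|q\|_{H^\sigma(U)}\lesssim K$. To see this, decompose $q-q(y_0)$ dyadically about $y_0$ when $y_0\in\frac32U$. By interpolation, the piece at scale $2^{-j}$ has norm $O(K2^{-j\delta/2})$. For other $y_0$ the claim is immediate.

Thus, on balls in a fixed bounded set, $g_\theta$ and its first two $\gamma$-derivatives are bounded in $H^\sigma$ in every chart. On these balls the factor $\sqrt{f_0}$ may be dropped from $\|\cdot\|_\nu$, and
$$\|\psi_G\|_\nu\lesssim\|F\|_\nu,\qquad\|\psi_G-F/f_0\|_\nu\lesssim r^{-p/2}\|F\|_\nu^2.\tag{A.3}$$

Say that a continuous $q$ has *order* $e\ge\delta$ at $\mu$ if $|\partial^\alpha q(x)|\lesssim|x-\mu|^{e-|\alpha|}$ on bounded sets for each $\alpha\ne0$. At $\mu_k$, the function $g_k$ has order $\beta_k$, and $\nabla_\gamma g_k$ has every order in $[\delta,\beta_k)$. Write $q^t(x)=q(x-t)$. On a ball attached to $\mu$, Taylor's formula and (A.2) give, for $J\ge1$ and bounded $t$,
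$$\begin{aligned}\Big\|q^t-\sum_{j<J}\frac{(-t\cdot\nabla)^jq}{j!}\Big\|_\nu&\lesssim|t|^Jr^{e+p/2-J}&&(|t|\le r),\\ \|q^t-q\|_\nu&\lesssim|t|^er^{p/2}&&(|t|>r).\end{aligned}\tag{A.4}$$
Also $\|\partial^\alpha q\|_\nu\lesssim r^{e+p/2-|\alpha|}$ for $\alpha\neq0$.

For $i\in I_k$, write $\vartheta_i-\theta_k=(t_i,\Delta_i)$, where $t_i$ is the location part. Expanding in $\gamma$ gives, in the norm of a ball attached to $\mu$,
$$F=\sum_{k:\mu_k=\mu}\ \sum_{I_k}w_i\{g_k^{t_i}-g_k+\Delta_i\cdot(\nabla_\gamma g_k^{t_i}-\nabla_\gamma g_k)\}+O(Dr^{p/2}).\tag{A.5}$$
Components with other centres belong to the error term. Indeed, Taylor's formula in $\theta$ applies to their atoms within $r_0/4$ of $\theta_k$, and their remaining atoms have weight $O(D)$. For the same reason, $\|F\|_\nu\lesssim D$ on unattached balls in a bounded set.

Call a term *small* if its norm on every attached ball is $O(Dr^c)$ for a fixed $c>0$. By (A.4), a function of order $e$ satisfies
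$$\|q^t-q\|_\nu\lesssim|t|r^c\ \text{ if }e+p/2>1,\qquad \|q^t-q+t\cdot\nabla q\|_\nu\lesssim|t|^2r^c\ \text{ if }e+p/2>2 .$$
Hence the terms of (A.5) containing $\Delta_i$ are small if $s_k>1$, and the whole sum over $I_k$ is small if $s_k>2$. For the other components put
$$W=\max\{w_i|t_i|^{s_k}:i\in I_k,\ s_k\le2\},$$
with $W=0$ if there are none.

**Lemma A.3** *On either class covered by Theorem 1, $W\lesssim\|F\|_2$ and $\sum_\nu\|F\|_\nu^2\lesssim\|F\|_2^2$, where the sum is over attached balls.*

**Proof of Lemma A.3:** If $s_k\le1$, use (A.4) with $e=\beta_k/2$. The norms of the term containing $\Delta_i$ then sum to at most $Cw_i|\Delta_i||t_i|^{s_k/2}\lesssim(DW)^{1/2}$.

For $s_k\le2$, put $q_k=c_k\sum_{l\le l_0}(-E_k)^l/l!$, with $l_0\beta_*>2$. Replacing $g_k$ by $q_k$ costs a small term. So, on balls attached to $\mu$,
$$F=\sum_{k:\mu_k=\mu,\ s_k\le2}\ \sum_{I_k}w_i(q_k^{t_i}-q_k)+R,\qquad\sum_\nu\|R\|_\nu\lesssim D+(DW)^{1/2}.\tag{A.6}$$

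Let $\mathcal V$ be the span of the functions $\partial^\alpha(E_k^l)$ for these $k$, with $|\alpha|\le2$ and $0\le l\le l_0$. It is finite dimensional and invariant under dilations about $\mu$. It therefore yields only finitely many spaces in our charts, and on each of them the $H^\sigma$ and $L^2$ norms are equivalent. By (A.4) with $J=3$, the distance from the $i$th term of (A.6) to $\mathcal V$ is at most
$$CW\min\{(|t_i|/r)^{3-s_k},(r/|t_i|)^{p/2}\}.$$
These bounds sum to $O(W)$ over the balls. Consequently $\sum\|F\|_\nu^2\lesssim\|F\|_2^2+(D+W)^2$, and it remains to bound $W$.

Suppose that $\|F\|_2/W\to0$ along a sequence, so that $D/W\to0$. For an atom attaining $W$ we have $|t_i|^{2-s_k}\le D/W$. Thus $s_k<2$ and $t_i\to0$. Take an attached ball whose concentric half contains $\mu_k+t_i$, so that $r\asymp|t_i|$. Write (A.6) in its chart and multiply by $r^{p/2}/W$. Pass to a subsequence on which the image of $\mathcal V$ is fixed.

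The left side and the remainder tend to zero in $L^2(U)$. Terms with $|t_j|\le r$ or $|t_j|\ge20r$ have no cusp near the ball, so the estimates giving (A.4) bound them in $C^3(U)$ modulo $\mathcal V$. Along a further subsequence, every other term converges modulo $\mathcal V$ to $-\lambda_jQ_j(y-y_j)^{e_j/2}$. Here $\lambda_j\ge0$, $0<e_j<2$, and $Q_j$ is a positive definite quadratic form. Moreover $\lambda_i>0$ and $|y_i|\le1/2$.

It follows that $\sum_j\lambda_jQ_j(y-y_j)^{e_j/2}$ is $C^2$ on $U$. But its symmetric second difference at $y_i$ with step $\eta$ is at least $c\eta^{e_i}-O(\eta^2)$. This is a contradiction. ∎

**Proof of Theorem 2:** On distant balls, $\psi_G$ and its derivatives are bounded by a power of $|x|$, uniformly in $G$. On attached balls, $\|\psi_G\|_\nu\lesssim r^{p/2}$. Hence $\sum_\nu\sup_G\|\psi_G\|_\nu<\infty$, and Lemma A.2 gives
$$\mathbb E\sup_{G\in\mathcal G_M}|(P_n-P)\psi_G|\lesssim N^{-1/2}.\tag{A.7}$$
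By (A.1), $\ell_M=O_p(N^{-1/2})$. If $G$ has fewer than $m_0$ atoms, then $D\ge\min\pi_k$, so $h\ge c$ by Theorem 1. Since $\ell_{m_0}\ge0$ and $a_n\to0$, we obtain $\Pr(\hat m<m_0)\to0$.

We next show that
$$\mathbb E\sup\{|(P_n-P)\psi_G|:G\in\mathcal G_{m_0},\ h\le\varepsilon\}\lesssim\varepsilon N^{-1/2}.\tag{A.8}$$
By (A.7) we may take $\varepsilon$ small. The parameter errors are then $O(\varepsilon)$, and Lemma A.3 gives $|t_k|\le T_k=C\varepsilon^{1/\min(s_k,1)}$.

On unattached balls, the derivatives of $\log(f_G+f_0)$ in $x$ and in the parameters grow at most polynomially, because the weights are bounded below. These balls contribute $O(\varepsilon)$ to $\sum_\nu\sup_G\|\psi_G\|_\nu$. On attached balls,
$$F=\sum_{k:\mu_k=\mu}w_k(g_k^{t_k}-g_k)+O(\varepsilon r^{p/2}).$$
Uniformly in $G$, the $k$th term has norm $O(T_kr^{s_k-1})$ for $r\ge T_k$ and $O(T_k^{\beta_k}r^{p/2})$ for $r<T_k$. These bounds sum to $O(\varepsilon)$, except over the balls with $r\ge T_k$ when $s_k=1$. Outside this exception, (A.3) and Lemma A.2 give (A.8).

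In the exceptional case $p=1$ and $\beta_k=1/2$. On the balls concerned, (A.4) with $J=2$ gives
$$F=A_G\operatorname{sgn}(x-\mu)|x-\mu|^{-1/2}+R,\qquad\sum_\nu\sup_G\|R\|_\nu\lesssim\varepsilon,$$
where $A_G$ is a scalar. The first term is a multiple of one fixed function. Its $L^2$ norm on the union of these balls is $O(\varepsilon)$, since this holds for $F$ and $R$. So (A1) bounds its contribution directly. Finally, $\|\psi_G-F/f_0\|_\nu\lesssim\varepsilon^2r^{-1/2}$ by (A.3) and Lemma A.3, and these bounds sum to $O(\varepsilon)$. This proves (A.8).

By (A.1), (A.8) and Markov's inequality, the probability that $\hat G_{m_0}$ satisfies $2^j<N^{1/2}h\le2^{j+1}$ is $O(2^{-j})$. Hence $h=O_p(N^{-1/2})$ at $\hat G_{m_0}$. Theorem 1 gives the parameter rate, and (A.8) gives $\ell_{m_0}=O_p(1/N)$. ∎

### The upper bound

Assume (A2). After an affine change of variables, the component of shape $\beta=\beta_*$ has exponent $u=|x|^\beta$. Then $f_0e^u$ tends to a positive constant, and its derivatives decay faster than any power of $|x|$.

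Take a large level $T$, a direction $\omega_0$ and a width $1\le d\le(T\log T)^{1/2}$. The corresponding *tail cell* sends $y=(y_1,y')$ to the point with
$$u=T+dy_1,\qquad x/|x|=\exp_{\omega_0}(T^{-1/2}y'),$$
where $\exp_{\omega_0}$ is the exponential map of the sphere. For $p=1$ there is no $y'$.

**Lemma A.4** *Let $G\in\mathcal G_M$ and $v=F/f_0$, and let $T$ exceed a fixed constant. If $d=1$, or if $\|v\circ\chi\|_{C^p(2U)}\le1$, then*
$$|\chi|\,\|(\psi_G\sqrt{f_0})\circ\chi\|_{C^p(U)}^2\lesssim\int_{\chi(2U)}\{(\sqrt{f_G}-\sqrt{f_0})^2+D^2e^{-u/3}\}\,dx .$$

**Proof of Lemma A.4:** We work in the chart. On the cell, $u$ and every $E_\vartheta$ vary by factors $1+o(1)$ as $T\to\infty$. Put $\kappa=1/(8p)$, and call an atom *heavy* if $E_{\vartheta_i}(\chi(0))\le(1-\kappa)T$. Write $v=v_0+\sum_iv_i$, where $v_i=w_ig_{\vartheta_i}/f_0$ and the sum is over heavy atoms. We claim that
$$\|v_0\|_{C^p(2U)}\lesssim De^{2\kappa T}.\tag{A.9}$$

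Choose $K_0$ so large that $E_\vartheta-E_k$ is bounded on the cell whenever $|\vartheta-\theta_k|\le T^{-K_0}$. Atoms this close to their $\theta_k$ are not heavy, and all other atoms have weight at most $T^{2K_0}D$. By Taylor's formula, the sum of the close components minus $f_0$ is $O(DT^Cf_0)$, together with its derivatives. Each other atom that is not heavy contributes $O(De^{(\kappa+o(1))T})$ to the norm of $v_0$. This proves (A.9).

Now take a heavy atom with shape $\beta'$, and write $E_{\vartheta_i}=u\xi$. Heaviness gives $|x|^{\beta'-\beta}\lesssim1$, and hence
$$|\beta'-\beta|\,|x|^{\beta'-\beta}\lesssim1/\log T .$$
So the derivatives of $\xi$ in $\log u$ and the direction are $O(1)$, and those involving $\log u$ are $O(1/\log T)$.

Let $\Phi=E_{\vartheta_i}-u/2$ and $\zeta_i=\nabla_y\Phi(0)$. Since $d^2\le T\log T$, all chart derivatives of $\Phi$ of order at least two are $O(1)$, except
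$$\partial_{y_1}\nabla_{y'}\Phi=(d/u)\nabla_{y'}\Phi+O(1)=o(1)|\zeta_i|+O(1).$$
Thus $\Phi-\Phi(0)-\zeta_i\cdot y$ has $C^p(2U)$ norm at most $C+|\zeta_i|/10$. The function $B_i=v_i\sqrt{f_0}$ is a constant multiple of $(f_0e^u)^{-1/2}e^{-\Phi}$. Therefore, for $|\alpha|\le p$,
$$|\partial^\alpha B_i|\lesssim(1+|\zeta_i|)^{|\alpha|}B_i,\qquad B_i\gtrsim e^{|\zeta_i|/4}\sup_UB_i\ \text{ on }\{y\in2U:-\zeta_i\cdot y\ge\tfrac32|\zeta_i|\}.\tag{A.10}$$
The last set has volume bounded below. In particular, $\|B_i\|_{C^p(U)}\lesssim\|B_i\|_{L^2(2U)}$.

Suppose that $\|v\|_{C^p(2U)}\le1$. Then $\psi_G$ is $v$ times a function bounded in $C^p$. Since the $v_i$ are nonnegative,
$$B_i\le(|v|+|v_0|)\sqrt{f_0}\lesssim|\sqrt{f_G}-\sqrt{f_0}|+|v_0|\sqrt{f_0}.$$
By (A.9), $\|v_0\sqrt{f_0}\|_{C^p(2U)}\lesssim De^{-T/5}$. The assertion follows.

Suppose instead that $d=1$. Then $f_0\asymp e^{-T}$ and $\log f_0$ has bounded derivatives, so (A.10) also holds for $v_i$. Put $\phi(t)=\min(t,\sqrt t)$ and $v_i^*=\sup_Uv_i$. We have $|\psi_G|\lesssim|v_0|+\sum\phi(v_i^*)$ on $U$. Each derivative of $\psi_G$ of order at most $p$ is a combination of products of at most $p$ factors $\partial^\alpha v/(2+v)$, and $2+v\ge1+v_i$. Therefore
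$$\|\psi_G\|_{C^p(U)}\lesssim De^{T/4}+\sum_i(1+|\zeta_i|)^{p^2}\phi(v_i^*)\lesssim De^{T/4}+\sum_i\|\phi(v_i)\|_{L^2(2U)} .$$
The second step uses (A.10) and $\phi(\lambda t)\ge\sqrt\lambda\,\phi(t)$ for $\lambda\ge1$. Finally,
$$\phi(v_i)\le\phi(|v|)+|v_0|\lesssim|\sqrt{1+v}-1|+|v_0|.$$
Multiplying by $|\chi|^{1/2}e^{-T/2}$ and squaring completes the proof. ∎

**Proof of Theorem 3(i):** Put $L=\log N$ and $L_\pm=L\pm K\log L$, where $K$ is a large constant. We have $|\psi_G|\lesssim1+u$. The $P$-integral of $1+u$ over $\{u>L_+\}$ and over the attached balls with $r<1/N$ is $O(1/N)$. These regions therefore contribute at most $Y'$ to $|(P_n-P)\psi_G|$, uniformly in $G$, where $\mathbb EY'\lesssim1/N$.

Fix a large $T_0$. The rest of $\{u\le T_0\}$ is covered by $O(L)$ attached balls and finitely many others. We cover $\{T_0\le u\le L_+\}$ by tail cells as follows. Given a width function $d(T)$ with Lipschitz constant at most $1/8$, take the levels $T_{j+1}=T_j+d(T_j)/2$. At level $T_j$, take a maximal $T_j^{-1/2}/4$-separated set of directions. The doubled cells have bounded overlap, and the number of cells is
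$$O\Big(L^{(p-1)/2}\int_{T_0}^{L_+}\frac{dT}{d(T)}\Big).\tag{A.11}$$

*Step 1: a preliminary rate.* Take $d\equiv1$. By Theorem 1, (A.3) and Lemmas A.3 and A.4, $\sum_\nu\|\psi_G\|_\nu^2\lesssim h^2$ over all $O(L^{(p+1)/2})$ cells. Hence
$$\ell(G)\le Ch\Big(\sum Z_\nu^2\Big)^{1/2}+Y'-h^2/8 .$$
With probability tending to one, every $G$ with $\ell(G)\ge0$ therefore satisfies
$$h^2\le L^{p+1}/N.\tag{A.12}$$
It now suffices to show that, for all $G$ satisfying (A.12),
$$|(P_n-P)\psi_G|\le Yh+Y',\qquad\mathbb EY^2\lesssim\Lambda/N.\tag{A.13}$$
Indeed, (A.1) then gives $\ell(G)\le2Y^2+Y'$. It also gives $D^2\lesssim h^2\lesssim Y^2+Y'$ whenever $\ell(G)\ge0$. The statements about $\hat m$ follow from these bounds and Theorem 2.

*Step 2: the tail.* Every cell of width one with level in $[T_0/2,L_-]$ has $|\chi|\ge L^{-C}$. By Lemma A.4 and (A.12), on such a cell $\psi_G$ has $C^p$ norm $O(L^{C-K/2})$, with $C$ independent of $K$. For large $K$ the same is true of $v=2(e^{\psi_G/2}-1)$. Now use the widths
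$$d(T)=\min\big[(T\log T)^{1/2},\ \max\{1,(L_--T)/8\}\big].$$
A doubled cell with $d>1$ lies in $\{T_0/2\le u\le L_-\}$, and passing to its chart multiplies derivatives by at most a fixed power of $L$. For large $K$, Lemma A.4 thus applies to all the new cells. By (A.11), their number is at most
$$CL^{(p-1)/2}\{(L/\log L)^{1/2}+\log L\}\lesssim\Lambda .$$
The Cauchy–Schwarz inequality gives (A.13) for the tail.

*Step 3: the centres.* The finitely many unattached balls satisfy $\|\psi_G\|_\nu\lesssim h$, so only the attached balls remain. If $s_*<2$ or $p\ge3$, then $L\lesssim\Lambda$, and the bound of Step 1 for these balls suffices. Any small term contributes at most $Ch\sum Z_\nu r_\nu^c$, and this sum has second moment $O(1/N)$. This settles the case $s_*>2$, in which $\psi_G$ is small.

There remains the case $s_*=2$, $p\le2$. All true shapes are then at least one, so (A.4) and (A.5) give $\|F\|_\nu\lesssim r^{p/2}D^{1/2}$. By (A.3), $\psi_G-F/f_0$ is small.

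Number the balls attached to $\mu$ as $\nu=1,2,\dots$ by decreasing radius. For $t_i\neq0$, let $J_i$ be the number of them with $r_\nu\ge|t_i|$. By (A.4) and (A.5), up to a small term,
$$F=\sum_{k:\mu_k=\mu,\ s_k=2}\ \sum_{I_k}\Big\{-\tfrac12c_kw_i(t_i\cdot\nabla)^2E_k\,1\{\nu\le J_i\}+R_i\Big\},\qquad\|R_i\|_\nu\lesssim w_i|t_i|^22^{-c|\nu-J_i|}.$$
Each $E_k$ is convex, so the leading terms all have the same sign. By homogeneity, the $i$th has $L^2$ norm comparable to $w_i|t_i|^2$ on each of the first $J_i$ balls. The norms of the remainders sum to $O(D)$. It follows that
$$w_i|t_i|^2(1+J_i)^{1/2}\lesssim\|F\|_2+D\lesssim h .$$

The $R_i$ therefore contribute at most $Ch\max_{\nu\le CL}Z_\nu/\sqrt\nu$, and this maximum has second moment $O(N^{-1}\log L)$. The leading terms contribute at most $Ch\max|S_J|/\sqrt J$, where
$$S_J=(P_n-P)(1_{A_1\cup\dots\cup A_J}\,\partial^\alpha E_k/f_0)$$
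and the maximum is over $J\le CL$, $|\alpha|=2$ and the above $k$. By (A1), $\mathbb E(S_J-S_{J'})^2\lesssim|J-J'|/N$. Under this increment bound, the Rademacher–Menshov inequality (Serfling, 1970) gives
$$\mathbb E\max_{J\le J_0}S_J^2\lesssim J_0\log^2(2J_0)/N .$$
Summing over dyadic $J_0$ gives $\mathbb E\max S_J^2/J\lesssim(\log L)^3/N\lesssim\Lambda/N$. This proves (A.13). ∎

### The lower bound

From here on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$.

**Lemma A.5** *Fix $0<\varepsilon<1$. Let $e_1,\dots,e_K$ be orthonormal and constant on the sets of a partition of $\mathbb R^p$ whose probabilities are all at least $N^{-1/4}$. Put*
$$\tau^2=\frac{(1-\varepsilon)^2K}{18\varepsilon N}.$$
*For large $N$, there is a joint law satisfying (A1) which is a mixture giving total weight $\varepsilon$ to the $K$ iid laws with densities $f_0\{1+\tau(e_j-Pe_j)\}$. These densities are at most $2f_0$. If $N=n$, the joint law is pairwise independent.*

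**Proof of Lemma A.5:** Let $\mathcal S$ be the space of centred step functions on the partition. Its dimension and $K$ are at most $N^{1/4}$, and $\sup|q|\le N^{1/8}\|q\|$ on $\mathcal S$. For a law with marginals $P$, write $V(q)=\mathbb E(P_nq)^2$.

Suppose that $\xi\in\mathcal S$ is random with mean zero and that, given $\xi$, the sample is iid from $f_0(1+\xi)$. Then the marginals are $P$, and for $q\in\mathcal S$
$$V(q)=\|q\|^2/n+(1-1/n)\,\mathbb E\langle q,\xi\rangle^2 .$$
Put $\alpha=(1-\varepsilon)/3$. We mix three laws with marginals $P$, using the weights $\varepsilon+\alpha$, $\alpha$ and $\alpha$.

In the first, $\xi=A(e_J-Pe_J)$ with $J$ uniform. Independently of $J$, $A=\tau$ with probability $\varepsilon/(\varepsilon+\alpha)$, and $A=-\varepsilon\tau/\alpha$ otherwise. Bessel's inequality gives
$$(\varepsilon+\alpha)V_1(q)\le\{(\varepsilon+\alpha)/n+\alpha/(2N)\}\|q\|^2 .$$

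For the second, represent the partition by consecutive intervals of $[0,1]$ with the same probabilities. Read off labels at the points $(i-\upsilon)/n$, where $\upsilon$ is uniform on $[0,1]$, and permute them at random. Then draw the observations independently from $P$ conditioned on their labels. Each count is within one of its mean, so
$$V_2(q)\le N^{3/4}\|q\|^2/n^2\le\|q\|^2/(2n).$$

It follows that the quadratic form
$$R(q)=\|q\|^2/N-(\varepsilon+\alpha)V_1(q)-\alpha V_2(q)-\alpha\|q\|^2/n$$
lies between $0$ and $\|q\|^2/N$. For the third law, choose uniformly from an orthonormal eigenbasis of $R$. Obtain $\xi$ by multiplying the chosen vector by a random sign and by $[\lambda\dim\mathcal S/\{\alpha(1-1/n)\}]^{1/2}$, where $\lambda$ is its eigenvalue. In the first and third laws $\sup|\xi|=O_\varepsilon(N^{-1/4})$, so both are well defined.

The mixture has $V(q)=\|q\|^2/N$ on $\mathcal S$. In all three laws, given the labels, the observations are independent draws from $P$ conditioned on those labels. For centred $q=q_1+q_2$ with $q_1\in\mathcal S$ and $q_2\perp\mathcal S$, this gives
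$$V(q)=\|q_1\|^2/N+\|q_2\|^2/n .$$
So (A1) holds. If $N=n$, exchangeability gives $\mathbb Eq(X_1)q(X_2)=0$ for all centred $q$, and polarisation gives pairwise independence. ∎

**Proof of Theorem 3(ii):** We construct $K\asymp\Lambda$ functions $e_j$ as in Lemma A.5, and mixing measures $H_j$ on $\Theta$ with at most two atoms outside the support of $G_0$, such that
$$N^{-1/4}\le\kappa_j:=\|f_{H_j}/f_0-1\|<\infty,\qquad\langle f_{H_j}/f_0-1,e_j\rangle\ge c_0\kappa_j,\tag{A.14}$$
where $c_0>0$ is fixed. There is one construction for each term of $\Lambda$, and we use the larger.

*The tail.* The quadratics $E_k^{2/\beta_*}$ of the components with shape $\beta=\beta_*$ are distinct. So there are one such component $k$ and an open cone on which $f_0\asymp g_k$ for large $|x|$. By (A3), choose $\eta\in(0,1)$ with $\eta^{\beta/2}<1/2$ and $\Sigma_k/\eta\le b_3I$. Use coordinates in which $E_k=u=|x|^\beta$, narrowing the cone if necessary.

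Take an integer $T\in[L/20,L/10]$, where $L=\log N$, and a direction $\omega_0$ in a fixed smaller cone. Let $g$ be the EPD with centre $0$, inverse scatter $I-(1-\eta)\omega_0\omega_0^T$ and shape $\rho\beta$, where
$$2\rho\,\eta^{\rho\beta/2}T^{\rho-1}=1,\qquad \rho-1\asymp1/\log T .$$
Such a $\rho$ exists by the intermediate value theorem, and $g$ belongs to the model for large $N$. Let $H$ be the point mass at its parameter.

Let $\varphi$ be the angle between $x$ and $\omega_0$. Up to a factor bounded above and below, $g^2/g_k$ equals $\exp\{A(u)-B(u,\varphi)\}$, where
$$A(u)=u-(T/\rho)(u/T)^\rho,\qquad B(u,\varphi)\asymp T(u/T)^\rho\sin^2\varphi .$$
The function $A$ is concave, with maximum $A(T)\asymp T/\log T$, and $-A''\asymp1/(T\log T)$ on $[T/2,2T]$. Define the window
$$\Omega=\{|u-T|\le\lceil(T\log T)^{1/2}\rceil,\ \varphi\le T^{-1/2}\}.$$
On $\Omega$ we have $g^2/f_0\asymp e^{A(T)}$. Outside $[T/2,2T]$, concavity gives $A(u)\le A(T)-c|u-T|/\log T$. Since $f_0\ge\pi_kg_k$, integration in polar coordinates yields
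$$\|g/f_0\|^2\asymp e^{A(T)}|\Omega|\to\infty .$$

Let $e$ be $\exp(\lfloor u\rfloor/2)1_\Omega$, normalised in $L^2(P)$. Then $\langle g/f_0,e\rangle\asymp\|g/f_0\|$, which gives (A.14). We can choose a number of order $(L/\log L)^{1/2}L^{(p-1)/2}$ of disjoint windows. Their slices of unit width in $u$, together with the complement of their union, form the required partition.

*The cusp.* Suppose that $s_k<2$. Let $H$ be $G_0$ with the $k$th atom split equally between the centres $\mu_k\pm t$, for small $t$. Then
$$f_H-f_0=\pi_k(g_k^t+g_k^{-t}-2g_k)/2 .$$
This is $O(|t|^{\beta_k})$ for $|x-\mu_k|\le2|t|$, and $O(|t|^2|x-\mu_k|^{\beta_k-2})$ for $2|t|\le|x-\mu_k|\le1$. The remaining region contributes $O(|t|^2)$ to $\|f_H/f_0-1\|$. Hence this norm is $O(|t|^{s_k})$.

At $x=\mu_k+t/2$, the difference $f_H-f_0$ equals
$$-\tfrac12\pi_kc_k(3^{\beta_k}-1)E_k(\mu_k+t/2)+O(|t|^{2\beta_k}).$$
So it is at most $-c|t|^{\beta_k}$ on a ball of radius $c|t|$ about that point. Let $e$ be minus the normalised indicator of this ball. The values $t=4^{-j}t_0$ with $|t|\ge N^{-1/(10p)}$, for a fixed small $t_0$, give a number of order $L$ of disjoint balls satisfying (A.14).

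*The likelihood gain.* Take the law of Lemma A.5 and consider its $j$th iid component. Put
$$v=(f_{H_j}/f_0-1)/\kappa_j,\qquad\lambda=c_0\tau/20,\qquad w=\lambda/\kappa_j .$$
Then $w\to0$. The measure $G=(1-w)G_0+wH_j$ lies in $\mathcal G_{m_0+2}$, and $f_G/f_0=1+\lambda v\ge1/2$. With $\bar v=\min(v,1/\lambda)$,
$$\ell(G)\ge\lambda P_n\bar v-\lambda^2P_n\bar v^2 .$$
Under this component, $P_n\bar v$ has mean at least $c_0\tau-2\lambda=18\lambda$ and variance at most $2/n$. Also $P_n\bar v^2$ has mean at most $2$ and variance at most $2/(n\lambda^2)$. Since $n\lambda^2\to\infty$, we have $\ell(G)\ge\lambda^2$ with probability tending to one, uniformly in $j$. Under the full law, therefore,
$$\Pr\Big\{\ell_{m_0+2}\ge c\,\frac{(1-\varepsilon)^2}{\varepsilon}\,\frac\Lambda N\Big\}\ge\varepsilon-o(1),$$
where $c$ does not depend on $\varepsilon$.

By Theorem 2, $\ell_{m_0}=O_p(1/N)$ and $\Pr(\hat m<m_0)\to0$. If $Na_n/\Lambda$ is bounded along a subsequence, a small fixed $\varepsilon$ gives $\ell_{m_0+2}-\ell_{m_0}>2a_n$ with probability at least $\varepsilon-o(1)$ along it. If $Na_n/\Lambda\to0$, every $\varepsilon<1$ works, and we let $\varepsilon$ tend to one sufficiently slowly. ∎

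## Appendix II: A Gaussian component

**Proof of Proposition 1:** We match moments by Gaussian quadrature, a standard device for normal mixtures (see Wu and Yang, 2020). Put $r=n^{-2/23}$. Let $\phi_\beta$ be the EPD with centre $0$, scatter $2(1-r)$ and shape $\beta$, so that $\phi_2$ is the $N(0,1-r)$ density.

The twelve-point quadrature for $N(0,1)$ has positive weights and an invertible Vandermonde matrix. Its weights can therefore be adjusted to compensate, in moments $0,\dots,11$, for four extra atoms of a small fixed mass $w$ anywhere in $[0,2]$. Rescaling gives, for each $\mu\in[0,\sqrt r]$, a probability measure $\nu$ with these properties:

- It consists of twelve atoms in $[-C\sqrt r,C\sqrt r]$ and atoms of mass $w$ at $\mu+lr$, $l=0,\dots,3$.
- Its first eleven moments are those of $N(0,r)$.

By Taylor's formula, $(\nu*\phi_2)/f_0=1+O(r^6\log^Cn)$ on $|x|\le\log n$.

Obtain $G\in\mathcal G_{16}$ from this mixture by changing the shape of the atom at $\mu+lr$ to $2+\kappa r^3(-1)^l\binom3l$, where $\kappa>0$ is a small constant. With $q=\partial_\beta\phi_\beta|_{\beta=2}$, we have on $|x|\le\log n$
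$$\frac{f_G}{f_0}-1=\frac{w\kappa r^3}{f_0}\sum_{l=0}^3(-1)^l\binom3lq(x-\mu-lr)+O(r^6\log^Cn).$$
Near zero, $q$ is a $C^3$ function plus a multiple of $x^2\log|x|$, with coefficient bounded away from zero. Third differences annihilate quadratics. So the sum is $O\{r^3/(r+|x-\mu|)\}$ for $|x|\le1$, and $O(r^3|x|^Cf_0)$ for $1\le|x|\le\log n$. It has constant sign and modulus at least $cr^2$ on an interval of length $cr$ within distance $Cr$ of $\mu$.

Let $e$ be the normalised indicator of this interval, with that sign, and put $v=(f_G/f_0-1)1\{|x|\le\log n\}$. For large $n$,
$$\sup|v|\lesssim r^5,\qquad\|v\|\lesssim\kappa r^{11/2},\qquad\langle v,e\rangle\gtrsim\kappa r^{11/2}.$$
Moreover $Pv=-\int_{|x|>\log n}F$ decays faster than any power of $n$.

Varying $\mu$ gives $K\asymp r^{-1/2}$ disjoint intervals. Apply Lemma A.5 with $N=n$ and $\varepsilon=1/2$, so that $\tau^2\asymp K/n\asymp r^{11}$. Under each of the $K$ iid components, all observations lie in $[-\log n,\log n]$ with probability tending to one. Since $nr^{11}\to\infty$, Chebyshev's inequality gives, for the corresponding $G$,
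$$\ell(G)\ge P_nv-P_nv^2\ge(c\kappa-C\kappa^2)r^{11}$$
with probability tending to one. For small $\kappa$, this is a positive multiple of $n^{-22/23}$. As $\ell_1=O_p(1/n)$ by Theorem 2, the proposition follows. ∎

## References

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23, 221–233.

Chérief-Abdellatif, B.-E. and Alquier, P. (2022). Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli* 28, 181–213.

Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 897–906.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59, 1115–1128.

Ho, N. and Nguyen, X. (2015). Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.

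Holzmann, H., Munk, A. and Gneiting, T. (2006). Identifiability of finite mixtures of elliptical distributions. *Scand. J. Statist.* 33, 753–763.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* 62, 49–66.

Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* 20, 1350–1360.

Manole, T. and Ho, N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. *Proc. 39th ICML*.

Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Nguyen, H. D. (2024). PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649.

Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

Serfling, R. J. (1970). Moment inequalities for the maximum cumulative sum. *Ann. Math. Statist.* 41, 1227–1234.

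van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Westerhout, J., Nguyen, T., Guo, X. and Nguyen, H. D. (2024). On the asymptotic distribution of the minimum empirical risk. *Proc. 41st ICML*.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

Zhang, J. and Liang, F. (2007). Model based clustering with generally dependent data: an exponential power mixture approach. Manuscript, 24 June 2007.
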